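# Uncapacitated lot-sizing with production time windows, early production, backlog and lost sale: near-linear time for non-inclusive windows and cubic time for arbitrary windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item uncapacitated lot-sizing over $T$ periods when each demand has a production time window and may also be produced early, backlogged or lost. The objective consists of setup costs and linear unit costs, all nonnegative and time varying. For non-inclusive (non customer specific) windows, Absi, Kedad-Sidhoum and Dauzère-Pérès solve this problem in $O(T^2)$. We lower the bound to $O(T\log T+T\log^2 w)$, where $w\le T$ is the length of the longest window. For arbitrary (customer specific) windows, a case they left open, we give an $O(T^3)$ algorithm. This also improves Hwang's $O(T^4)$ bound for the special case in which every demand must be produced within its window. Both algorithms are exact and deterministic, and the bounds count arithmetic operations and comparisons.

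**Keywords:** Lot-sizing, production time windows, early production, backlog, lost sale, dynamic programming, convex hull.

## 1 Problem setting and definitions

This paper deals with planning the production of one item, without capacity limits, over a horizon of $T$ periods. Every demand has a release period and a due period, which delimit its production time window. At a price, the demand may be produced before its window (early production), after it (backlog), or not at all (lost sale).

Production time windows were introduced by Dauzère-Pérès et al. [4]. They distinguish the Non Customer Specific (NCS) case, in which no window lies strictly inside another, from the unrestricted Customer Specific (CS) case. When windows cannot be violated, Wolsey [17] solves the NCS case in $O(T^2)$. Hwang [6] solves the CS case in $O(T^4)$ for setup plus linear costs and in $O(T^5)$ for concave costs, and gives a much faster algorithm for nonspeculative costs. The related delivery time windows are due to Lee et al. [11]. Hwang and Jaruphongsa [7] solve that model with speculative costs and $K$ demands in $O(KT^3)$.

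The classical problem without windows is solvable in $O(T\log T)$ [2, 5, 16]. Aksen et al. [3] handle lost sales in $O(T^2)$; see also [8] for lost sales with and without inventory bounds. Van den Heuvel and Wagelmans [15] show that the basic NCS model is equivalent to lot-sizing with inventory bounds. For inventory bounds with backlog, Hwang and van den Heuvel [9] obtain $O(T^2)$ for concave costs and $O(T)$ for nonspeculative costs. Their preliminary report also states $O(T\log T)$ for fixed-charge costs. That model has neither early production nor lost sales.

Absi, Kedad-Sidhoum and Dauzère-Pérès [1] combine production time windows with early production and lost sale (ULS-TW-EL), early production and backlog (ULS-TW-EB), and all three options (ULS-TW-ELB). They solve the NCS case of each in $O(T^2)$ and leave the CS case for future research. We know of no subquadratic algorithm for the former and no polynomial algorithm for the latter. For all three problems we prove the following.

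- The NCS case can be solved in $O(T\log T+T\log^2 w)$, where $w$ is the length of the longest window (Theorem 1). This is always $O(T\log^2T)$, and it is $O(T\log T)$ when $w\le 2^{\sqrt{\log T}}$.
- The CS case can be solved in $O(T^3)$ (Theorem 2).

The data are as follows. Period $t$ has a setup cost $s_t$ and unit costs $p_t$ for production, $h_t$ for holding, $e_t$ for early production and $b_t$ for backlog. The input lists $K$ demands with distinct windows. Demand $k$ has size $d_k>0$, window $[r_k,q_k]$ and unit lost sale cost $l_k$. In [1], $l_k$ depends only on $q_k$. All costs are nonnegative, and no other relation between them is assumed. We set $w=\max_k(q_k-r_k+1)$ and $x^+=\max\{x,0\}$, and read $\log x$ as $\max\{1,\log_2x\}$. Arithmetic operations and comparisons take unit time.

Section 2 formulates the problem. Section 3 establishes the structure of optimal solutions, and Section 4 derives the two algorithms. Section 5 concludes.

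## 2 Mathematical formulations

### 2.1 A formulation with early production, backlog and lost sale

With empty sums equal to zero, one unit of demand $k$ produced in period $t$ costs

$$a_{kt}=p_t+\sum_{i=t}^{q_k-1}h_i+\sum_{i=t}^{r_k-1}e_i+\sum_{i=q_k}^{t-1}b_i .$$

Let $X_{kt}$ be the part of demand $k$ produced in $t$, $L_k$ the part lost, and $Y_t$ the setup variable. In the facility location form of Krarup and Bilde [10], ULS-TW-ELB reads

$$\text{Minimize }\sum_t s_tY_t+\sum_{k,t}a_{kt}X_{kt}+\sum_k l_kL_k \tag{1}$$

subject to

$$\sum_tX_{kt}+L_k=d_k,\qquad 0\le X_{kt}\le d_kY_t,\qquad L_k\ge0,\qquad Y_t\in\{0,1\}\qquad\forall k,t. \tag{2}$$

For NCS windows this agrees with the aggregate formulations of [1]. Indeed, fix the production of each period and the lost part of each demand. Let $\bar X_t$ be the cumulative production, and let $\bar R_t$ and $\bar D_t$ be the accepted demand released and due by period $t$, respectively. The least holding, backlog and early production charge of the aggregate model in period $t$ is

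$$h_t(\bar X_t-\bar D_t)^++b_t(\bar D_t-\bar X_t)^++e_t(\bar X_t-\bar R_t)^+ .$$

Every assignment of produced units to demands pays at least this amount. The first-in first-out assignment pays exactly this amount, since one ordering sorts both the release and the due periods.

If backlog may remain after period $T$, replace $l_k$ by $\min\{l_k,\sum_{i=q_k}^Tb_i\}$. To forbid early production, backlog or lost sale, set the corresponding unit costs above $U/\min_kd_k$, where $U$ is the cost of producing every demand in its due period. Our algorithms never split a demand, so their optimal plans then avoid that option. It therefore suffices to solve (1)–(2).

### 2.2 A formulation in terms of setup periods

Define

$$\pi_t=p_t-\sum_{i<t}h_i,\qquad \alpha_t=\sum_{i<t}e_i,\qquad \beta_t=\sum_{i<t}(b_i+h_i).$$

The sequences $\alpha$ and $\beta$ are nondecreasing. Subtracting $\sum_{i<q_k}h_i$ from all unit costs of demand $k$ shifts the objective by a constant. The lost sale cost becomes $\lambda_k=l_k-\sum_{i<q_k}h_i$, and $a_{kt}$ becomes

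$$c_k(t)=\pi_t+(\alpha_{r_k}-\alpha_t)^++(\beta_t-\beta_{q_k})^+=
\begin{cases}(\pi_t+\beta_t)-\beta_{q_k}& t>q_k,\\ \pi_t& r_k\le t\le q_k,\\ (\pi_t-\alpha_t)+\alpha_{r_k}& t<r_k.\end{cases} \tag{3}$$

We add two dummy periods with $c_k(0)=c_k(T+1)=+\infty$ and put

$$g_k(t)=d_k\min\{\lambda_k,c_k(t)\}.$$

Given the set $S\subseteq\{1,\dots,T\}$ of setup periods, each demand takes its cheapest option in full. The problem is thus to minimize

$$Z(S)=\sum_{t\in S}s_t+\sum_{k=1}^K\ \min_{t\in S\cup\{0\}}g_k(t).$$

### 2.3 Illustrative example

Let $T=3$, $s=(4,1,3)$, $p=(2,3,1)$, $h_t=0$ and $e_t=b_t=3$. The demands are given in Table 1.

| Window | $d_k$ | $c_k(1)$ | $c_k(2)$ | $c_k(3)$ | $\lambda_k$ |
|---|---|---|---|---|---|
| $[1,1]$ | 3 | 2 | 6 | 7 | 6 |
| $[2,2]$ | 2 | 5 | 3 | 4 | 6 |
| $[1,3]$ | 4 | 2 | 3 | 1 | 6 |

*Table 1: Example with customer specific windows*

The optimum is $S=\{1,2,3\}$, with cost 24. Demand $[1,3]$ is produced after demand $[2,2]$, although it is released first. If $s_3=5$, the optimum is $S=\{1,2\}$, and demand $[1,3]$ is produced before $[2,2]$, although it is due later. In the CS case, production therefore need not follow the release order or the due date order.

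## 3 Structural properties of optimal solutions

Both algorithms rest on a comparison of two production periods.

**Lemma 1.** *Let $1\le t<t'\le T$ and $\delta_k=c_k(t')-c_k(t)$. Then $\delta_k$ is a nonincreasing function of $r_k$ and of $q_k$, and*

$$(\pi_{t'}-\alpha_{t'})-(\pi_t-\alpha_t)\ \le\ \delta_k\ \le\ (\pi_{t'}+\beta_{t'})-(\pi_t+\beta_t). \tag{4}$$

*The lower bound is attained if $r_k\ge t'$, and the upper bound if $q_k\le t$.*

*Proof.* Let $\langle x\rangle$ be the period of $[t,t']$ closest to $x$. By (3),

$$\delta_k=(\pi_{t'}+\beta_{t'})-(\pi_t-\alpha_t)-\alpha_{\langle r_k\rangle}-\beta_{\langle q_k\rangle}.$$

All claims follow because $\alpha$ and $\beta$ are nondecreasing and $r_k\le q_k$. □

### 3.1 Properties of non customer specific windows

In the NCS case we number the demands so that both $r_k$ and $q_k$ are nondecreasing. Then $r_k+q_k$ is strictly increasing, so $K\le2T-1$. Let

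$$m_t=|\{k:q_k<t\}|,\qquad n_t=|\{k:r_k\le t\}|.$$

Period $t$ is late for the demands $k\le m_t$, inside the window for $m_t<k\le n_t$, and early for $k>n_t$. A window containing $t$ satisfies $|r_k+q_k-2t|<w$. Hence

$$0\le n_t-m_t<2w. \tag{5}$$

We write $(i,k]$ for $\{i+1,\dots,k\}$. That demands can be produced in their natural order is known [1, 4]. The next lemma also restricts where a production lot may begin and end.

**Lemma 2.** *Let the windows be NCS and $S\ne\emptyset$. The demands can be partitioned into nonempty blocks, with distinct periods of $S$ attached to them, such that a block $(i,k]$ with period $t$ satisfies*

$$i\le n_t,\qquad k\ge m_t,\qquad c_j(t)=\min_{t'\in S}c_j(t')\quad\forall j\in(i,k].$$

*Proof.* Let $\sigma(j)$ be the earliest minimizer of $c_j$ over $S$. If $\sigma(j+1)=t<t'=\sigma(j)$, then $\delta_j<0\le\delta_{j+1}$, contrary to Lemma 1. So $\sigma$ is nondecreasing, and we take its nonempty level sets as blocks.

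Consider a boundary $\sigma(j)=t<t'=\sigma(j+1)$. Here $\delta_j\ge0>\delta_{j+1}$. Thus $\delta_j$ exceeds the lower bound in (4), which gives $r_j<t'$ and $j\le n_{t'}$. Likewise $\delta_{j+1}$ is below the upper bound, which gives $q_{j+1}>t$ and $j\ge m_t$. Finally, the first block has $i=0\le n_t$ and the last has $k=K\ge m_t$. □

### 3.2 Properties of customer specific windows

For $0\le i<j\le T+1$, let $\mathcal K(i,j)=\{k: i<r_k\le q_k<j\}$.

**Lemma 3.** *Let $S$ be a minimizer of $Z$ of least cardinality, and let $z_k=\min_{t\in S\cup\{0\}}g_k(t)$. Let $i<j$ belong to $S\cup\{0,T+1\}$ and let $k\in\mathcal K(i,j)$.*

*(a) If no period of $S$ lies strictly between $i$ and $j$, then $z_k=\min\{g_k(i),g_k(j)\}$.*

*(b) If $t$ minimizes $\pi_t$ among the periods of $S$ strictly between $i$ and $j$, and $r_k\le t\le q_k$, then $z_k=\min\{g_k(i),g_k(t),g_k(j)\}$.*

*Proof.* Take any two periods of $S$. Each is strictly cheaper than the other for some demand, since otherwise it could be removed without increasing $Z$. For this pair, the lower bound in (4) is therefore negative and the upper bound is positive.

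Let $x\in S$. If $x<i$, then $i\in S$ and $r_k>i$. By Lemma 1, $c_k(i)-c_k(x)$ equals the lower bound for the pair $(x,i)$, so it is negative. Symmetrically, $c_k(j)<c_k(x)$ if $x>j$. Only $i$, $j$ and the periods of $S$ between them can thus matter for $z_k$. This proves (a).

In case (b), every $x\in S$ strictly between $i$ and $j$ satisfies $c_k(x)\ge\pi_x\ge\pi_t=c_k(t)$. □

## 4 Dynamic programming algorithms

Section 4.1 builds the data structures needed for the NCS case, which is solved in Section 4.2. Section 4.3 treats the CS case and is independent of both.

### 4.1 Updating many production periods at once

In each case of (3), $g_k(t)$ has the form $\varphi(x_t)$, where the *key* $x_t$ depends only on the period and

$$\varphi(x)=d\min\{\lambda,x+\gamma\},\qquad d>0. \tag{6}$$

Convex hulls are a classical tool in lot-sizing [16], where the corresponding function is linear. Lost sales destroy linearity, but $\varphi$ is still concave and nondecreasing, and this turns out to be enough.

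We store a sequence of at most $N$ labelled points, with increasing abscissae, in the leaves of a balanced search tree. Each node holds the first and last point below it and a pending *shear* $(x,y)\mapsto(x,y+\mu x+\kappa)$, which is passed to its children when the node is visited. Searching, splitting, concatenating and shearing then take $O(\log N)$ time. Modified nodes are copied rather than overwritten (path copying [14]), so the operands remain available. Papadopoulos [13] uses trees of this kind for a lot-sizing problem with quantity discounts.

**Definition 1.** A *chain* of a finite planar set is a sequence of its points, with increasing abscissae, whose polygonal line is the lower boundary of its convex hull.

The following lemma is due to Overmars and van Leeuwen [12]. We include a proof that allows collinear points.

**Lemma 4.** *Given chains $C$ and $C'$ of at most $N$ points, with $C$ strictly to the left of $C'$, a chain of their union can be computed in $O(\log N)$.*

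*Proof.* Assume both chains are nonempty, and fix an abscissa $\xi$ strictly between them. Let

$$\psi(\mu)=\min_{(x,y)\in C}\{y+\mu(\xi-x)\}$$

be the height at $\xi$ of the line of slope $\mu$ supporting $C$ from below. Define $\psi'$ likewise for $C'$. These functions are continuous and piecewise linear, with $\psi$ strictly increasing and $\psi'$ strictly decreasing. They agree at a unique slope $\mu^*$, that of the common tangent.

It suffices to find, in each chain, a point preceded only by edges of slope at most $\mu^*$ and followed only by edges of slope at least $\mu^*$. Both points lie on the tangent, and the answer is $C$ up to its point followed by $C'$ from its point on.

We descend both trees. An internal node displays the edge joining its two subtrees. We move left if its slope is known to be at least $\mu^*$, and right if it is known to be at most $\mu^*$. Let $\mu,\mu'$ be the slopes of the current edges, let $Q,Q'$ be endpoints of these edges, and let $\nu$ be the slope of $QQ'$. One of the following cases applies.

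- If $\mu\ge\nu$, then $Q'$ is on or below the line supporting $C$ with slope $\mu$. So $\psi'(\mu)\le\psi(\mu)$ and $\mu\ge\mu^*$.
- If $\mu'\le\nu$, then symmetrically $\mu'\le\mu^*$.
- If $\mu<\nu<\mu'$ and $\psi(\mu)\le\psi'(\mu')$, then $\psi(\mu)\le\psi'(\mu)$, so $\mu\le\mu^*$.
- If $\mu<\nu<\mu'$ and $\psi(\mu)>\psi'(\mu')$, then $\psi(\mu')>\psi'(\mu')$, so $\mu'\ge\mu^*$.

The values $\psi(\mu)$ and $\psi'(\mu')$ are read from the current edges, so one move takes constant time.

Once the descent in $C$ has ended, take its leaf as $Q$. Then $\nu\ge\mu^*$, so either the second case applies or $\mu'>\nu\ge\mu^*$. The situation where $C'$ ends first is symmetric. □

**Lemma 5.** *The following structures on at most $N$ points support each listed operation in $O(\log N)$, for any $\varphi$ of the form (6).*

*(a) A* growing pool *is an initially empty set of points. Its operations are the insertion of a point; Add($\varphi$), which replaces every $(x,y)$ by $(x,y+\varphi(x))$; and Min, which returns a lowest point.*

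*(b) A* fixed pool *is built in $O(N\log N)$ from points $(x_t,y_t)$ and maintains an initially constant function $f$ on their keys. Its operations are Add($\varphi$), which sets $f\leftarrow f+\varphi$; Cap($z$), which sets $f\leftarrow\min\{f,z\}$; the evaluation of $f(x_t)$; and Min, which returns a $t$ minimizing $y_t+f(x_t)$.*

*Proof.* (a) We store only a chain of the set. Min is a search on the signs of the slopes. To insert a point, split the chain at its abscissa, keep the lower point if that abscissa is already present, and apply Lemma 4 twice.

Since $\varphi$ is concave, a point on or above a segment between two other points keeps this property under Add. Points outside the chain can therefore be ignored. We split the chain at $x=\lambda-\gamma$. On each side $\varphi$ is affine, so Add is a shear and preserves convexity. Lemma 4 reunites the two parts.

(b) For each key, keep one point with least $y_t$. We maintain the sequence $V$ of points $(x_t,f(x_t))$ and a chain $C$ of the points $(x_t,y_t+f(x_t))$. We also keep, unchanged, the sequence $V_0$ of points $(x_t,0)$ and a chain $C_0$ of the points $(x_t,y_t)$. All four are built after one sort. Evaluation is a search in $V$. Add and Min act on $C$ as in (a), and Add acts on $V$ by a split, two shears and a concatenation.

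It remains to implement Cap. The function $f$ is always nondecreasing, so a search in $V$ finds the least key $\theta$ with $f(\theta)>z$. If there is none, nothing changes. Otherwise the new $V$ is the part of $V$ strictly left of $\theta$, followed by the part of $V_0$ from $\theta$ on, raised by $z$. The new $C$ is obtained by applying Lemma 4 to the part of $C$ strictly left of $\theta$ and the part of $C_0$ from $\theta$ on, raised by $z$.

To justify this, let $t$ give an extreme point of the new lower hull. For some $\mu$, it is the unique minimizer of

$$y_t+\min\{f(x_t),z\}-\mu x_t,$$

where $f$ is the old function. Suppose $x_t<\theta$. Replacing the inner minimum by $f$ leaves the value of $t$ unchanged and decreases no other value. So $t$ was extreme before and belongs to $C$. If $x_t\ge\theta$, replacing the inner minimum by $z$ shows in the same way that $t$ belongs to $C_0$. The two retained parts thus contain every extreme point of the new lower hull. □

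### 4.2 Solving the non customer specific problem

We adapt the two-function recursion of [1]. The function $H$ loses its period index, and the restrictions of Lemma 2 are built in.

**Definition 2.** Let $H(0)=0$ and $G(t,0)=s_t$. For $k\ge1$, let

$$G(t,k)=g_k(t)+\begin{cases}\min\{G(t,k-1),\ s_t+H(k-1)\}& k\le n_t+1,\\ G(t,k-1)& k>n_t+1,\end{cases} \tag{7}$$

$$H(k)=\min\Big\{H(k-1)+d_k\lambda_k,\ \min_{t:\ m_t\le k}G(t,k)\Big\}. \tag{8}$$

**Lemma 6.** *For NCS windows, $H(K)=\min_SZ(S)$.*

*Proof.* Unrolling (7) gives, for $k\ge1$,

$$G(t,k)=s_t+\min_{0\le i\le\min\{k-1,n_t\}}\Big\{H(i)+\sum_{j=i+1}^kg_j(t)\Big\}. \tag{9}$$

So $H(K)$ is the cost of a partition of the demands into lost demands and blocks, where each block pays the setup of one period. As setup costs are nonnegative, this cost is at least $Z(S)$ for the set $S$ of periods used.

Conversely, $H(K)\le Z(\emptyset)$ by the first term of (8). For $S\neq\emptyset$, each block of Lemma 2 satisfies $H(k)\le H(i)+s_t+\sum_{j=i+1}^kg_j(t)$ by (8) and (9). Summing over the blocks gives $H(K)\le Z(S)$. □

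The table $G$ has $TK$ entries, so we represent it implicitly. Step $k$ processes demand $k$, and every Add in that step uses (6) with $d=d_k$ and $\lambda=\lambda_k$. Each period passes through three stages, which correspond to the cases of (3).

**Late stage ($k\le m_t$).** One fixed pool, the *late pool*, contains the points $(\pi_t+\beta_t,s_t)$ of all periods, with $f=0$ initially. Step $k$ performs Cap($H(k-1)$) and then Add with $\gamma=-\beta_{q_k}$. By induction on (7),

$$G(t,k)=s_t+f(\pi_t+\beta_t)\qquad\text{after step }k\le m_t. \tag{10}$$

**Window stage ($m_t<k\le n_t$).** Call an interval *dyadic* if it has the form $(j2^\ell,(j+1)2^\ell]$. As in a segment tree, split $(m_t,n_t]$ into its maximal dyadic subintervals. There are at most two of each length. By (5), they number $O(\log w)$ and have length less than $2w$.

Let $\mathcal T_J$ be the set of periods whose decomposition uses $J$, and ignore $J$ if this set is empty. All periods of $\mathcal T_J$ lie in the window of any demand of $J$, so $|\mathcal T_J|\le w$.

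For $J=(i,i']$, two fixed pools on $\mathcal T_J$ are built at the start of step $i+1$.

- The first has points $(\pi_t,G(t,i))$ and starts with $f_1=0$. It represents lots begun before $J$. Each step $k\in J$ performs Add with $\gamma=0$.
- The second has points $(\pi_t,s_t)$ and starts with $f_2=H(i)$. It represents lots begun within $J$. Each step $k\in J$ performs Cap($H(k-1)$) and then Add with $\gamma=0$.

By induction on (7), for $t\in\mathcal T_J$,

$$G(t,k)=\min\{G(t,i)+f_1(\pi_t),\ s_t+f_2(\pi_t)\}\qquad\text{after step }k\in J. \tag{11}$$

**Early stage ($k>n_t$).** At the start of step $n_t+1$, the point

$$\big(\pi_t-\alpha_t,\ \min\{G(t,n_t),\ s_t+H(n_t)\}\big) \tag{12}$$

is inserted into one growing pool, the *early pool*. Step $k$ performs Add with $\gamma=\alpha_{r_k}$. By (7), this point has ordinate $G(t,k)$ after every step $k>n_t$.

**Algorithm 1** solving ULS-TW-ELB with NCS windows

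1. Set $H(0)=0$ and $G(t,0)=s_t$ for all $t$. Build the late pool and the sets $\mathcal T_J$.
2. For $k=1,\dots,K$:
   - (a) Insert (12) into the early pool for each $t$ with $n_t=k-1$. Build the pools of each $J$ whose first element is $k$.
   - (b) Perform step $k$ in the late pool, the early pool and the pools of each $J\ni k$.
   - (c) Record $G(t,k)$ by (10) if $m_t=k$, and by (11) if $t\in\mathcal T_J$ and $J$ ends at $k$.
   - (d) Let $H(k)$ be the least of $H(k-1)+d_k\lambda_k$, the values $G(t,k)$ with $m_t=k$, the minimum of the early pool, and the minima of the pools of each $J\ni k$. Store the minimizing choice.

**Theorem 1.** *With non customer specific windows, ULS-TW-EL, ULS-TW-EB and ULS-TW-ELB can be solved in $O(T\log T+T\log^2w)$.*

*Proof.* Every value of $G$ needed in line (a) is an initial value or was recorded in line (c) of the previous step. A period with $m_t\le k$ has $m_t=k$, or belongs to $\mathcal T_J$ for exactly one $J\ni k$, or has $n_t<k$. These are exactly the periods examined in line (d), which therefore computes (8). By Lemma 6, $H(K)$ is optimal.

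Sorting the demands and computing $m_t$, $n_t$ and the sets $\mathcal T_J$ take $O(T\log T)$. The late and early pools undergo $O(T)$ operations of cost $O(\log T)$ each.

The other pools have at most $w$ points each, and $\sum_J|\mathcal T_J|=O(T\log w)$. Building them and recording their final values costs $O(T\log^2w)$. Each $k$ belongs to $O(\log w)$ dyadic intervals of length less than $2w$, and each of these requires $O(1)$ operations of cost $O(\log w)$. As $K<2T$, this is again $O(T\log^2w)$.

To recover a plan, start at $k=K$. If the stored choice is the first term of (8), demand $k$ is lost and we continue from $k-1$. If it is a period $t$, scan $i=k-1,k-2,\dots$ until

$$H(k)=H(i)+s_t+\sum_{j=i+1}^kg_j(t).$$

Such an $i$ exists by (9). Each demand of $(i,k]$ is produced in $t$ or lost, whichever is cheaper, and we continue from $i$. The scans take $O(K)$ in total. The resulting plan costs at most $H(K)$ and is therefore optimal. □

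### 4.3 Solving the customer specific problem

Lemma 3 suggests splitting the horizon at a setup period of least $\pi_t$, as in a Cartesian tree. Recursions over subintervals of the horizon also underlie the algorithms of [6, 7]. Here the two endpoints must remain available as suppliers, since demands may leave their windows.

**Definition 3.** For $0\le i<j\le T+1$ and $i<t<j$, let

$$W_0(i,j)=\sum_{k\in\mathcal K(i,j)}\min\{g_k(i),g_k(j)\},$$

$$W(i,t,j)=\sum_{k\in\mathcal K(i,j):\ r_k\le t\le q_k}\min\{g_k(i),g_k(t),g_k(j)\},$$

$$F(i,j)=\min\Big\{W_0(i,j),\ \min_{i<t<j}\big[s_t+W(i,t,j)+F(i,t)+F(t,j)\big]\Big\}. \tag{13}$$

**Lemma 7.** *For arbitrary windows, $F(0,T+1)=\min_SZ(S)$.*

*Proof.* The set $\mathcal K(i,j)$ is the disjoint union of $\mathcal K(i,t)$, $\mathcal K(t,j)$ and the demands counted in $W(i,t,j)$. Unrolling (13) from $(0,T+1)$ therefore selects a set $S$, pays its setups, and charges each demand exactly once. That charge is $g_k(x)$ for some $x\in S\cup\{0,T+1\}$. Hence $F(0,T+1)\ge Z(S)$.

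Conversely, take $S$ and $z_k$ as in Lemma 3. We show by induction on $j-i$ that, for $i<j$ in $S\cup\{0,T+1\}$,

$$F(i,j)\le\sum_{t\in S:\ i<t<j}s_t+\sum_{k\in\mathcal K(i,j)}z_k .$$

If no period of $S$ lies strictly between $i$ and $j$, use $W_0(i,j)$ and Lemma 3(a). Otherwise choose $t$ as in Lemma 3(b). Each term of $W(i,t,j)$ then equals $z_k$, and the induction hypothesis applies to $(i,t)$ and $(t,j)$. The pair $(0,T+1)$ gives $F(0,T+1)\le Z(S)$. □

There may be $T(T+1)/2$ demands, so direct evaluation of the coefficients takes $O(T^5)$. The next lemma brings this down to constant time per coefficient.

**Lemma 8.** *All values $W_0(i,j)$ and $W(i,t,j)$ can be computed in $O(T^3)$.*

*Proof.* All interval sums below are zero when $u>v$.

*One supplier.* For $0\le x\le T+1$, let

$$A_x[u,v]=\sum_{k:\ u\le r_k\le q_k\le v}g_k(x).$$

For $u\le v$, this equals $A_x[u+1,v]+A_x[u,v-1]-A_x[u+1,v-1]$ plus the term of the demand with window $[u,v]$, if there is one. All these tables are computed in $O(T^3)$.

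*Two suppliers.* Fix $i<j$. For $i<u$ and $v<j$, let

$$M[u,v]=\sum_{k:\ u\le r_k\le q_k\le v}\min\{g_k(i),g_k(j)\}.$$

We show that, after $O(T)$ preparation, any entry of $M$ is available in constant time. Put

$$E(r)=\pi_i-\alpha_i+\alpha_r,\qquad B(q)=\pi_j+\beta_j-\beta_q,$$

with $E\equiv+\infty$ if $i=0$ and $B\equiv+\infty$ if $j=T+1$. Then $E$ is nondecreasing and $B$ is nonincreasing. Every $k\in\mathcal K(i,j)$ has $c_k(i)=E(r_k)$ and $c_k(j)=B(q_k)$.

With $r$, $q$ and $u$ ranging strictly between $i$ and $j$, define two thresholds:

- $\rho(q)$ is the least $r$ with $E(r)>B(q)$, or $j$ if there is none;
- $\eta(u)$ is the greatest $q$ with $E(u)\le B(q)$, or $i$ if there is none.

Merging the two monotone lists gives all thresholds in $O(T)$. Writing $D[u,v]=A_j[u,v]-A_i[u,v]$, we also compute in $O(T)$ the prefix sums

$$\Gamma(v)=\sum_{q=i+1}^v\big(D[\rho(q),q]-D[\rho(q),q-1]\big),\qquad i\le v<j.$$

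Thus $\Gamma(v)$ sums $g_k(j)-g_k(i)$ over the $k\in\mathcal K(i,j)$ with $q_k\le v$ and $E(r_k)>B(q_k)$. For $u\le v$ and $v'=\min\{v,\eta(u)\}$, we claim that

$$M[u,v]=\big(A_j[u,v]-A_j[u,v']\big)+\big(A_i[u,v']+\Gamma(v')\big). \tag{14}$$

A demand inside $[u,v]$ with $q_k>v'$ satisfies $E(r_k)\ge E(u)>B(q_k)$. It contributes $g_k(j)$, which gives the first bracket. A demand inside $[u,v']$ contributes $g_k(i)$, corrected by $g_k(j)-g_k(i)$ if $E(r_k)>B(q_k)$. All these corrections occur in $\Gamma(v')$. No other term occurs there, because a demand counted in $\Gamma(v')$ has $E(r_k)>B(q_k)\ge E(u)$ and hence $r_k>u$. This proves (14). In particular, we obtain $W_0(i,j)=M[i+1,j-1]$.

*Three suppliers.* Let $i<t<j$. Let $u$ be the least period $r>i$ with $E(r)\ge\pi_t$, or $T+1$ if there is none. Let $v$ be the greatest period $q<j$ with $B(q)\ge\pi_t$, or $0$ if there is none. As $u$ depends only on $(i,t)$ and $v$ only on $(t,j)$, direct scans find all of them in $O(T^3)$.

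Consider $k\in\mathcal K(i,j)$ whose window contains $t$, so that $c_k(t)=\pi_t$. If $r_k\ge u$ and $q_k\le v$, its term in $W(i,t,j)$ is $g_k(t)$. Otherwise $i$ or $j$ is cheaper than $t$, and the term is $\min\{g_k(i),g_k(j)\}$.

For an interval sum $R$ and $x\le t\le y$, let

$$R^{(t)}[x,y]=R[x,y]-R[x,t-1]-R[t+1,y].$$

This restricts the sum to windows containing $t$. If $u\le t\le v$, we get

$$W(i,t,j)=M^{(t)}[i+1,j-1]-M^{(t)}[u,v]+A_t^{(t)}[u,v].$$

Otherwise $W(i,t,j)=M^{(t)}[i+1,j-1]$. By (14), either expression takes constant time. Each pair $(i,j)$ therefore costs $O(T)$. □

**Theorem 2.** *With arbitrary windows, ULS-TW-EL, ULS-TW-EB and ULS-TW-ELB can be solved in $O(T^3)$.*

*Proof.* Compute the coefficients by Lemma 8 and evaluate (13) in order of increasing $j-i$. There are $O(T^2)$ states with $O(T)$ choices each. By the proof of Lemma 7, backtracking gives an optimal set $S$. Giving each demand its cheapest option takes $O(KT)=O(T^3)$. □

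**Corollary 1.** *With nonnegative setup and linear unit costs, the bounds of Theorem 1 (NCS windows) and Theorem 2 (arbitrary windows) hold when any of early production, backlog and lost sale are forbidden. They also hold for delivery time windows, with or without backlog and lost sale.*

*Proof.* Options are forbidden as in Section 2.1. With a delivery window, a unit produced in $t$ pays holding costs only in periods $t,\dots,r_k-1$. This is model (1)–(2) with the holding costs entered as $e_t$ and with $h_t=0$. □

For arbitrary windows, Corollary 1 replaces both the $O(T^4)$ bound of [6] and the $O(KT^3)$ bound of [7] by $O(T^3)$.

**Application of the recursion to Example 2.3**

We have $F(i,i+1)=0$, $F(0,2)=10$, $F(1,3)=7$, $F(2,4)=0$, $F(0,3)=17$ and $F(1,4)=7$. For the pair $(0,4)$, losing all demands costs 54, while the choices $t=1,2,3$ cost 25, 29 and 24. Hence $F(0,4)=24$, and backtracking returns $S=\{1,2,3\}$.

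## 5 Conclusion

For setup plus linear costs, lot-sizing with production time windows, early production, backlog and lost sale is solvable in $O(T\log T+T\log^2w)$ with non-inclusive windows and in $O(T^3)$ with arbitrary windows. The first bound holds because a demand acts on whole groups of periods through one concave nondecreasing function. The second holds because a setup period of least adjusted price separates the problem even when demands may leave their windows.

We prove no lower bounds. It remains open whether $O(T\log T)$ can be reached for all non-inclusive windows, and whether arbitrary windows admit a subcubic algorithm.
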